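\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ov}{\overline}
\newcommand{\pf}{\noindent{\sl Proof:} }
\newcommand{\done}{\hfill$\square$}

\begin{document}

\begin{center}
{\Large \bf On the statistical stability of chains of randomly stopped extremes with unrestricted stopping}
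\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Randomly stopped maxima, randomly stopped minima and their two inverses, the precursors, can be applied one after another to a statistical model. We ask when such a chain ceases to produce new distributions, if every step may use any positive integer valued stopping variable. The question is answered for each of the fifteen non-empty sets of these four transformations. Chains of maxima and maxprecursors reduce to two steps. Chains of maxima and minima reduce to three steps, and not in general to two. Chains that use all four transformations reduce to four steps, and they produce exactly the distortions of a cdf that are analytic with positive derivative on $(0,1)$. Chains of maxima and minprecursors cannot be reduced to any bounded length. It is also shown that finitely many distributions with positive analytic densities on a common open interval are always randomly stopped maxima of randomly stopped minima of one single random variable.

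\section{Introduction}

Extremes of a random number of observations often come in layers. A system may be a parallel arrangement of series arrangements of parallel arrangements of components, with a random number of units at every level. An analyst may also undo one layer, to go from annual maxima to single events, and then add another one, to predict the maxima at a site where events are more frequent. Every layer enlarges the set of distributions that one can reach, and one would like to know whether this goes on forever.

Marshall and Olkin (1997) found that under geometric stopping it does not. Valero and Ginebra (2025) placed that finding in a general framework. They introduced the maxprecursor and the minprecursor, which invert the randomly stopped maximum and minimum, and they called a model transformation statistically stable when a second use of it adds nothing. They proved that combining an extreme with its precursor, in either order, is stable when the stopping model is smooth, connected, uniparametric and closed under composition of probability generating functions (pgfs).

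Their argument rests on the pgfs of such a model commuting. Valero and Ginebra (2026) showed that commutativity is forced in every finite dimensional stopping model that is closed under composition, under similar regularity conditions. Commuting pgfs also underlie the random stability of sums in Bunge (1996) and Sarantsev (2026). These results do not cover the largest stopping model closed under composition, the one in which nothing is assumed about the stopping variable.

Here we take that unrestricted model, and we ask how many steps a chain of maxima, minima and precursors needs before it becomes statistically stable, and which distributions it has reached by then. We are not aware of earlier work on this question. Since the steps do not commute, there is no evident way of shortening a chain.

The answer turns out to depend on the usual stochastic order. Maxima and minprecursors make a random variable larger, while minima and maxprecursors make it smaller. A set of two or more of these transformations can be arranged into a stable chain if and only if it moves variables in both directions. In that case the shortest stable chain has two, three or four steps (Theorem 1). All the reductions are exact equalities in distribution, and they need no moment conditions.

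The distributions reached are identified as well. In particular, four steps produce every distortion of the initial cdf that is analytic with positive derivative on $(0,1)$, and exactly six of the twenty-four orders of the four transformations do so. The order matters already with two steps: under unrestricted stopping the maximum of a maxprecursor is stable, but the maxprecursor of a maximum is not.

Two groups of earlier results are close to our methods. The first is the description of mixtures of geometric distributions through Pick functions in Liu and Pego (2014), which we combine with conformal mapping. The second concerns functions $\psi$ for which $\psi(s^{\epsilon})$ is a Bernstein function when $\epsilon$ is small. This is known for (sub)critical branching mechanisms (Bertoin et al., 2004) and for products and powers of Bernstein functions (Schilling et al., 2012; Batty et al., 2017). Theorem 3 is a result of that kind, on the unit interval, for arbitrary compositions of conjugate pgfs and analytic distortions with controlled behavior at the origin. Kozubowski and Podg\'orski (2018) discuss fractional powers of a cdf as Sibuya stopped extremes.

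Section 2 defines chains and states the classification, and Section 3 gives examples. Section 4 treats maxima together with maxprecursors, Section 5 treats maxima together with minima, and Section 6 treats all four transformations. Section 7 deals with the chains that are never stable. The two longest proofs are in the appendices.

\section{Statistical models based on chains of stopped extremes}

\subsection{Distortions and chains}

A \emph{distortion} is an increasing homeomorphism $w$ of $[0,1]$. It acts on a cdf through $F\mapsto w(F)$. Its \emph{conjugate} is $\ov w(t)=1-w(1-t)$, and conjugation respects compositions and inverses. We write $e_m(t)=t^m$.

Let $N$ be a positive integer valued random variable with pgf $h_N$. Following Valero and Ginebra (2025), the variables $\max_N(X)$, $\min_N(X)$, $\max_N^{-1}(X)$ and $\min_N^{-1}(X)$ are the ones with cdfs
$$ h_N(F_X),\qquad \ov h_N(F_X),\qquad h_N^{-1}(F_X),\qquad \ov h_N^{\,-1}(F_X). $$
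Let $\cP$ be the set of all such pgfs, and let $\cQ$ be the set of their conjugates. Under unrestricted stopping, the four basic transformations act through the sets $\cP$, $\cQ$, $\cP^{-1}$ and $\cQ^{-1}$, which we call \emph{links}. Each link contains the identity and is closed under composition.

\begin{definition}
A chain of length $n$ is a sequence of links $\cW_1,\ldots,\cW_n$. Its type is the set of links that appear in it, and its range is
$$ \cW=\cW_1\cdots\cW_n=\{w_1\circ\cdots\circ w_n:\ w_i\in\cW_i\}. $$
The chain extends a statistical model $\cX$ into $\cT(\cX)=\{Y: F_Y=w(F_X),\ w\in\cW,\ X\in\cX\}$. It is statistically stable if $\cT(\cT(\cX))=\cT(\cX)$ for every $\cX$.
\end{definition}

For instance, $\cP\cP^{-1}$ and $\cP^{-1}\cP$ are the combined transformations $\max_{\cN}(\max^{-1}_{\cN}(\cdot))$ and $\max^{-1}_{\cN}(\max_{\cN}(\cdot))$ of Valero and Ginebra (2025), with $\cN$ unrestricted.

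\begin{proposition}
A chain is stable if and only if its range is the semigroup generated by its links. Stability is preserved by conjugating all links, and by inverting all links while reversing their order.
\end{proposition}
\pf Taking $\cX$ to be a single uniform variable shows that stability is equivalent to $\cW\cW=\cW$. The range contains each link of the chain and is contained in the semigroup that they generate. Finally, the conjugate and the inverse of a semigroup are semigroups. \done

\subsection{Analytic distortions}

Let $\cA$ be the group of distortions that are real analytic on $(0,1)$ with $w'>0$ there. We say that $w\in\cA$ is \emph{analytic} at an endpoint if it extends analytically across it, and \emph{regular} there if the extension also has a positive derivative at that endpoint. Let
$$ \cA_0=\{w\in\cA:\ w(t^q)\mbox{ is analytic at $0$ for some positive integer } q\}, $$
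and let $\cA_1$ be the set of conjugates of the elements of $\cA_0$. Then $\cP\subset\cA_0$ and $\cQ\subset\cA_1$, and so the range of every chain lies in $\cA$.

If $w(t^q)$ is analytic at $0$ with a zero of order $p$, its $p$-th root $v$ is regular at $0$, and
\begin{equation}\label{root}
w\circ e_q=e_p\circ v.
\end{equation}

\begin{proposition}
$\cA_0$ and $\cA_1$ are groups.
\end{proposition}
\pf By (\ref{root}), $w^{-1}\circ e_p=e_q\circ v^{-1}$ is analytic at $0$. Let $w_1$ and $w_2$ satisfy (\ref{root}) with $q_i,p_i,v_i$. Then $w_2(t^{q_1q_2})$ has a zero of order $q_1p_2$, so it equals $y(t)^{q_1}$ for a distortion $y$ analytic at $0$. Hence $w_1(w_2(t^{q_1q_2}))=v_1(y(t))^{p_1}$ is analytic at $0$. \done

\subsection{How long does a stable chain have to be?}

The next theorem is the main result. Its proof is completed in Section 7.

\begin{theorem}
Under unrestricted stopping, the length of a shortest statistically stable chain of each type is as follows.
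\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|l|}
\hline
Type & Length & A shortest stable chain\\
\hline
one link & $1$ & the link itself\\
$\{\cP,\cP^{-1}\}$, $\{\cQ,\cQ^{-1}\}$ & $2$ & $\cP\cP^{-1}$, $\cQ\cQ^{-1}$\\
$\{\cP,\cQ\}$, $\{\cP^{-1},\cQ^{-1}\}$ & $3$ & $\cP\cQ\cP$, $\cP^{-1}\cQ^{-1}\cP^{-1}$\\
three links & $3$ & $\cQ\cP\cP^{-1}$, $\cP\cQ\cQ^{-1}$, $\cP\cP^{-1}\cQ^{-1}$, $\cQ\cQ^{-1}\cP^{-1}$\\
four links & $4$ & $\cP\cP^{-1}\cQ\cQ^{-1}$\\
\hline
\end{tabular}
\end{center}
No chain of the two remaining types, $\{\cP,\cQ^{-1}\}$ and $\{\cQ,\cP^{-1}\}$, is statistically stable.
\end{theorem}

By Proposition 1, each chain in the table reproduces every chain built from its links, however long.

Throughout, $\HH$ is the open upper half plane, $\DD=\{z:|z|<1\}$ and $\Delta=\{z:|1-z|<1\}$. The functions in $\cP$ are holomorphic on $\DD$, the ones in $\cQ$ are holomorphic on $\Delta$, and both are continuous up to the boundary.

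\section{Examples of what short chains can do}

The following examples anticipate results of Sections 4 to 6.

\textbf{Example 3.1:} Suppose that the annual maxima at three sites are exponential, half-normal and Gompertz, with cdfs $F_1$, $F_2$ and $F_3$. The three densities are analytic and positive on $[0,\infty)$, so each $F_j\circ F_1^{-1}$ is regular at $0$. By Theorem 2 there is one $Z$ such that the three variables have the laws of $\max_{N_j}(Z)$ for suitable $N_j$. Hence, with no information on the number of events, these maxima cannot refute the hypothesis that the sites differ only in how often events occur.

\textbf{Example 3.2:} The median of three observations has distortion
$$ 3t^2-2t^3=h(1-(1-t)^2),\qquad h(z)=3z-2+2(1-z)^{3/2}=\tfrac34z^2+\tfrac18z^3+\tfrac3{64}z^4+\cdots, $$
and so it has the law of a randomly stopped maximum of minima of pairs. The conjugate form of Theorem 3 gives such a representation, with minima of some fixed size, for every $w\in\cA$ that is analytic at both endpoints.

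\textbf{Example 3.3:} The distortion that turns the standard logistic into the standard Cauchy satisfies $\ov w=w$ and
$$ w'(t)=\left[\pi t(1-t)\left(1+\log^2\frac{t}{1-t}\right)\right]^{-1}, $$
which is tame in the sense of Section 5.1. By Theorem 4, the Cauchy is a randomly stopped maximum of minima of maxima of logistic variables. No chain of maxima and minima goes back, because $w^{-1}(t)=1/(1+e^{\cot\pi t})$ vanishes faster than any power at $0$ and so is not tame. With precursors, Theorem 5 gives a way back in four steps.

\section{Chains of maxima and maxprecursors}

The first lemma is our source of pgfs in Sections 4 and 6.

\begin{lemma}
Let a distortion $f$ agree on $[0,1)$ with a function that is holomorphic on $\mathbb{C}\setminus[1,\infty)$ and maps $\HH$ into $\HH$. Then $f$ is the pgf of a mixture of geometric distributions on the positive integers.
\end{lemma}
\pf Theorem 1 of Liu and Pego (2014) implies that a function with these two properties and $f(0)=0$ has the form $f(t)=\int_{[0,1]}t(1-xt)^{-1}d\mu(x)$ for a finite positive measure $\mu$. Since $f(1-)=1$, the measure $\mu$ has no atom at $1$ and $(1-x)^{-1}d\mu(x)$ is a probability measure. It mixes the geometric pgfs $(1-x)t/(1-xt)$. \done

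An increasing analytic function need not map $\HH$ into $\HH$, but it does so close enough to the real axis.

\begin{lemma}
Let $w_1,\ldots,w_r$ be real analytic with positive derivatives on a bounded open interval $I$. There is a continuous function $\rho$, positive on $I$ and zero at its endpoints, such that each $w_j$ is holomorphic and injective on a neighborhood of
$$ S=\{x+iy:\ x\in I,\ |y|\le\rho(x)\}, $$
maps $S\cap\HH$ into $\HH$, and satisfies $|w_j(x+iy)-w_j(x)|<\operatorname{dist}(x,\partial I)$ on $S$.
\end{lemma}
\pf Extend $w_j$ and $w_j^{-1}$ holomorphically to open sets $O_j\supset I$ and $O_j'\supset w_j(I)$. Let $O$ be the set of $z=x+iy$ with $x\in I$ such that, for every $j$, one has $z\in O_j$, $w_j(z)\in O'_j$, $\re w_j'(z)>0$ and the last inequality of the statement. This set is open and contains $I$. Let $\rho(x)$ be half the distance from $x$ to its complement.

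On the component of $O$ that contains $S$, the identity theorem gives $w_j^{-1}(w_j(z))=z$, and injectivity follows. Furthermore, $\im w_j(x+iy)=\int_0^y\re w_j'(x+i\eta)\,d\eta>0$ when $0<y\le\rho(x)$. \done

The next result says that finitely many elements of $\cA_0$ always have a common denominator in $\cP$.

\begin{theorem}
For any $w_1,\ldots,w_r\in\cA_0$ there is an $a\in\cP$ such that $w_j\circ a\in\cP$ for all $j$. If all the $w_j$ are regular at $0$, these $r+1$ pgfs can be taken to be mixtures of geometric pgfs. As a consequence,
$$ \cP\cP^{-1}=\cA_0,\qquad \cQ\cQ^{-1}=\cA_1, $$
and these two chains are statistically stable.
\end{theorem}
\pf Assume first that the $w_j$ are regular at $0$, and apply Lemma 2 on $I=(-\delta,1)$ with $\delta>0$ small. The interior $U$ of $S$ is bounded, simply connected and symmetric about the real axis. Let $a$ be the conformal map of $\mathbb{C}\setminus[1,\infty)$ onto $U$ with $a(0)=0$ and $a'(0)>0$.

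By uniqueness, $a$ commutes with complex conjugation. It therefore maps $(-\infty,1)$ increasingly onto $I$, and $\HH$ onto $U\cap\HH$. Setting $a(1)=1$, Lemma 1 applies to $a$ and to every $w_j\circ a$.

In general, use (\ref{root}) with a common $q$ to write $w_j\circ e_q=e_{p_j}\circ v_j$, and choose $a$ for the $v_j$. Then $e_q\circ a$ and $w_j\circ(e_q\circ a)=e_{p_j}\circ(v_j\circ a)$ are pgfs.

With $r=1$ this gives $\cA_0\subset\cP\cP^{-1}$. The opposite inclusion and stability follow from Propositions 1 and 2, and the statement about $\cQ$ follows by conjugation. \done

\section{Chains of maxima and minima}

\subsection{Tame behavior at an endpoint}

Let $\Sigma_\delta=\{s:0<|s|<\delta,\ |\arg s|<\delta\}$, which we call a sector. A \emph{germ} is a real function on some interval $(0,\delta)$ that extends holomorphically to a sector. When applied to germs, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $s\to0$ within some sector.

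\begin{definition}
A germ $T$ is tame if it is positive on the real axis, has no zeros in some sector, and satisfies $sT'(s)/T(s)=O(1)$. Let $\cR$ be the set of $g\in\cA$ such that $g'$ is tame, and let $\cM$ be the semigroup generated by $\cQ$ and $\cR$.
\end{definition}

If $g\in\cA_0$, then $g'(s)=s^{c}H(s^{1/q})$ with $H$ analytic at $0$ and $H(0)>0$. Hence $\cA_0\subset\cR\subset\cM$.

\begin{lemma}
\begin{enumerate}
\item A germ with positive real part on a sector is tame.
\item If $T$ is tame, there is a $C$ such that $|\log T(s)-\log T(|s|)|\le C|\arg s|$ on a sector, and such that $T$ and $1/T$ are $O(|s|^{-C})$.
\item Products and real powers of tame germs are tame. If $T$ and $u$ are tame and $u(0+)=0$, then $T\circ u$ is tame.
\item Every element of $\cM$ is tame.
\end{enumerate}
\end{lemma}
\pf If $\re T>0$ on $\Sigma_\delta$, each $s\in\Sigma_{\delta/2}$ is the center of a disc of radius $c|s|$ inside $\Sigma_\delta$, with $c>0$ fixed. The Schwarz lemma gives $|T'(s)|\le 2|T(s)|/(c|s|)$, which proves 1.

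Statement 2 follows by integrating $T'/T$ along circular arcs and along the real axis. It implies that the $u$ in 3 maps a small enough sector into any given one, and 3 follows by taking logarithmic derivatives.

For 4 it is now enough to consider the generators. The elements of $\cQ$ map $\Delta$ into $\Delta$, and so 1 applies to them. Let $g\in\cR$. Integrating $g''/g'$ gives $g(r)\ge\int_{r/2}^rg'\ge c\,rg'(r)$ for small $r>0$. Statement 2 gives $|g(s)-g(|s|)|\le C|\arg s|\,|s|\,g'(|s|)$. Hence $\re g>0$ on a thin sector. \done

The next theorem is proved in Appendix 1.

\begin{theorem}
If $v\in\cM$ is analytic at $1$, then $v(s^{1/m})$ belongs to $\cQ$ for all large integers $m$. That is, $v=\ov h_N\circ e_m$ is the distortion of a randomly stopped minimum of maxima of samples of size $m$.
\end{theorem}

\subsection{How many alternations are needed?}

A long chain can be singular at both endpoints, while Theorems 2 and 3 deal with one endpoint at a time. A gluing argument, of a kind that is standard in complex dynamics, separates the two.

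\begin{lemma}
Every $w\in\cA$ can be written as $u\circ v$, with $u\in\cA$ regular at $0$ and $v\in\cA$ regular at $1$. It can also be written as $v\circ u$ with $u$ and $v$ of those same kinds.
\end{lemma}
\pf Give the interval $(-1,2)$ two charts. One is the identity on $(0,2)$. The other is defined on $(-1,1)$, and it sends $t$ to $t$ if $t\le0$ and to $w(t)$ if $t\ge0$. The transition map is $w$ on $(0,1)$, so these charts define a real analytic manifold.

By Grauert (1958), every connected real analytic manifold with a countable base embeds analytically in a Euclidean space. Arc length along the embedded curve gives an increasing function $\Phi$ on $(-1,2)$ that is analytic with positive derivative in both charts. Normalize it so that $\Phi(0)=0$ and $\Phi(1)=1$, and let $v$ be its restriction to $[0,1]$.

The first chart shows that $v\in\cA$ is regular at $1$. The second shows that $v\circ w^{-1}$, and therefore $u=w\circ v^{-1}$, is regular at $0$. For the other order, factor $w^{-1}$ and invert. \done

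\begin{theorem}
The semigroup generated by $\cP$ and $\cQ$ is
$$ \cP\cQ\cP=\cQ\cP\cQ=\{w:\ w\in\cM\mbox{ and }\ov w\in\cM\}. $$
In particular, it contains every $w\in\cA$ for which $w'(s)$ and $w'(1-s)$ are tame. The chains $\cP\cQ$ and $\cQ\cP$ are not statistically stable.
\end{theorem}
\pf The set on the right is a semigroup that contains $\cP$ and $\cQ$. Let $w$ belong to it, and write $w=u\circ v$ as in Lemma 4. Since $u^{-1}$ and $\ov v^{\,-1}$ are regular at $0$, both
$$ v=u^{-1}\circ w\qquad\mbox{and}\qquad \ov u=\ov w\circ\ov v^{\,-1} $$
belong to $\cM$. Both are regular at $1$, so Theorem 3 places them in $\cQ\cP$. Therefore $w\in(\cP\cQ)(\cQ\cP)=\cP\cQ\cP$. Applying this to $\ov w$ gives $w\in\cQ\cP\cQ$.

For the last assertion let $\ell(t)=\sum_{n\ge1}2^{-n}t^{2^n}$. By the Hadamard gap theorem, $\ov\ell$ cannot be continued across any arc of $\partial\Delta$. Suppose that $w=\ov\ell\circ e_2\in\cQ\cP$ were equal to $h\circ g$ with $h\in\cP$ and $g\in\cQ$. Then $w$ would be holomorphic on $\Delta\cap\{|t|<\delta\}$ for some $\delta>0$. Hence $\ov\ell(s)=w(\sqrt s)$ would continue to all small $s\neq0$ with $|\arg s|<3\pi/4$, a region that contains an arc of $\partial\Delta$. Thus $\cP\cQ$ is not stable, and by conjugation neither is $\cQ\cP$. \done

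\begin{corollary}
$\cQ\cP\cP^{-1}=\cM$, and this chain is statistically stable.
\end{corollary}
\pf The three links lie in the semigroup $\cM$. Conversely, write $w\in\cM$ as $v\circ u$ by Lemma 4. Then $v=w\circ u^{-1}\in\cM$, so $v\in\cQ\cP$ by Theorem 3, while $u\in\cP\cP^{-1}$ by Theorem 2. \done

\subsection{What happens with light tailed stopping variables?}

Let $\cN$ be the stopping model of all $N$ with $\Pr(N=1)>0$ and $E[c^N]<\infty$ for some $c>1$. It includes the geometric, logarithmic and zero-truncated Poisson variables. Valero and Ginebra (2025) show that the four transformations below coincide for uniparametric models that are closed under composition and auto-reversible, meaning that $h_N^{-1}=\ov h_N$. This $\cN$ is neither uniparametric nor auto-reversible.

\begin{corollary}
For this $\cN$, the transformations
$$ {\max}_{\cN}({\min}_{\cN}(\cdot)),\quad {\min}_{\cN}({\max}_{\cN}(\cdot)),\quad {\max}_{\cN}({\max}^{-1}_{\cN}(\cdot)),\quad {\min}_{\cN}({\min}^{-1}_{\cN}(\cdot)) $$
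coincide and are statistically stable. They act through the group of all $w\in\cA$ that are regular at both endpoints.
\end{corollary}
\pf The pgfs of $\cN$ belong to that group, which is invariant under conjugation. Let $w$ be in the group, and take $b>1$ such that $w$ is analytic with $w'>0$ on $[0,b]$. Theorem 3, applied to the conjugate of $w(bt)/w(b)$, gives $m$ and $\tilde h\in\cP$ with $w(t)=w(b)\,\tilde h(1-(1-t/b)^m)$. With $r=1-(1-1/b)^m<1$, this reads $w=h\circ g$, where
$$ h(t)=w(b)\,\tilde h(rt),\qquad g(t)=\frac{1-(1-t/b)^m}{r}. $$
Here $h$ is a pgf with $h'(0)>0$ and radius of convergence at least $1/r$. The conjugate $\ov g$ is the zero-truncated Binomial$(m,1/b)$ pgf, and $g^{-1}(t)=b(1-(1-rt)^{1/m})$ is also the pgf of a variable in $\cN$. Hence the first and third transformations produce $w$. The other two follow by conjugation. \done

In particular, for $N\in\cN$ there are $N_1,N_2\in\cN$ such that $\max_N^{-1}(Y)$ has the law of $\max_{N_1}(\min_{N_2}(Y))$ for every $Y$. When the law of $N$ is known, independent annual maxima can thus be turned into exact draws of the magnitude of a single event, without knowing $F_Y$.

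\section{Chains that use all four transformations}

\subsection{A common ancestor for analytic distributions}

A \emph{lens map} is a conformal map $f$ of $\HH$ onto the domain enclosed by $[0,1]$ and a Jordan arc that joins $1$ to $0$ within $\HH$, such that the restriction of $f$ to $[0,1]$ is a distortion. Here and below, conformal maps between Jordan domains are extended to homeomorphisms of the closures by Carath\'eodory's theorem.

The next factorization is modeled on the splitting of hulls in Loewner theory, as in Lawler et al.\ (2003).

\begin{lemma}
Every lens map belongs to $\cP\cQ$ and to $\cQ\cP$, with mixtures of geometric distributions as stopping variables.
\end{lemma}
\pf Join $f(\infty)$ to $-1$ by an arc $\sigma$ that, apart from its endpoints, lies in $\HH$ and outside the closure of $f(\HH)$. Let $V\subset\HH$ be the Jordan domain enclosed by $[-1,1]$, $f([1,\infty])$ and $\sigma$. The set $f(\HH)$ is connected, misses $\partial V$, and contains the points just above $1/2$. Hence $f(\HH)\subset V$.

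Let $h$ map $\HH$ conformally onto $V$, sending $\infty,0,1$ to $-1,0,1$. It is real on $(-\infty,1)$, so Schwarz reflection and Lemma 1 give $h\in\cP$.

The map $g=h^{-1}\circ f$ sends $\HH$ into $\HH$ and restricts to a distortion. It is continuous and real on $(0,\infty)$, because $f((0,\infty))\subset\partial V\setminus\{-1\}$. By reflection it is holomorphic on $\mathbb{C}\setminus(-\infty,0]$, and Lemma 1 applies to $\ov g$. Thus $f=h\circ g\in\cP\cQ$.

Reflecting both the domain and the image of $f$ in the line $\re z=1/2$ gives a lens map whose distortion is $\ov f$. Hence $\ov f\in\cP\cQ$, and $f\in\cQ\cP$. \done

\begin{proposition}
For any $w_1,\ldots,w_r\in\cA$ there is a lens map $f$ such that every $w_j\circ f$ is a lens map.
\end{proposition}
\pf Apply Lemma 2 on $I=(0,1)$, and let $f$ be a lens map onto $D=\{x+iy:0<x<1,\ 0<y<\rho(x)\}$. By the inequality in Lemma 2, each $w_j$ is continuous on the closure of $D$. It is injective there, and it sends the non-real points into $\HH$. Hence $w_j(D)$ is enclosed by $[0,1]$ and a Jordan arc within $\HH$. \done

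\begin{corollary}
Let $Y_1,\ldots,Y_r$ take values in a common open interval, on which their densities are positive and analytic. Then there is a random variable $Z$, and there are stopping variables $N_j$ and $N'_j$ with mixed geometric distributions, such that $Y_j$ has the law of $\max_{N_j}(\min_{N'_j}(Z))$ for every $j$.
\end{corollary}
\pf Apply Proposition 3 to $w_j=F_{Y_j}\circ F_{Y_1}^{-1}$, and let $F_Z=f^{-1}(F_{Y_1})$. Then $F_{Y_j}=(w_j\circ f)(F_Z)$, and Lemma 5 applies. \done

\subsection{In which order should the transformations be used?}

\begin{proposition}
If no link $\cQ$ of a chain lies to the left of a link $\cQ^{-1}$, then its range does not contain $\cA_1$. Likewise, if no $\cP$ lies to the left of a $\cP^{-1}$, the range does not contain $\cA_0$. In particular, $\cP^{-1}\cP$ and $\cQ^{-1}\cQ$ are not statistically stable.
\end{proposition}
\pf By conjugation and Theorem 2, only the first assertion needs proof. Cutting the chain after its last $\cQ^{-1}$, if there is one, shows that each $w$ in its range satisfies $\alpha\circ w=\beta$ for some $\alpha,\beta\in\cM$. By Lemma 3, $\alpha$ and $\beta$ are holomorphic on a sector $\Sigma_\delta$. We construct a $w\in\cA_1$ for which this is impossible.

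Let $x_n=2^{-n}$, $y_n=4^{-n}$ and $s_n=x_n+iy_n$, and put
$$ G(s)=\sum_{n\ge1}2^{-n}\left((s-x_n)^2+y_n^2\right)^{\sqrt2},\qquad w(s)=c\,s\,(1+\kappa sG(s)). $$
With principal powers, $G$ is holomorphic on the right half plane minus the rays $\{x_n+iy:|y|\ge y_n\}$. It is bounded on bounded sets, and $G'$ is bounded on $(0,1]$. For a small $\kappa>0$, and with $c$ chosen so that $w(1)=1$, the function $w$ belongs to $\cA$ and is regular at $1$.

Suppose that $\alpha\circ w=\beta$. On the segment $[x_n,s_n]$ one has $w(s)=cs(1+O(2^{-n}))$. For large $n$ the segment and its image therefore lie in $\Sigma_\delta$, and the identity $\alpha\circ w=\beta$ continues along the segment. Near $s_n$,
$$ w(s)=H_1(s)+(s-s_n)^{\sqrt2}H_2(s), $$
with $H_1$ and $H_2$ holomorphic and $H_2(s_n)\ne0$. Now continue the identity repeatedly around a small circle centered at $s_n$. For $s$ on that circle, $\alpha$ takes the value $\beta(s)$ at all the points
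$$ H_1(s)+e^{2\pi ij\sqrt2}(s-s_n)^{\sqrt2}H_2(s),\qquad j\in\mathbb{Z}. $$
These points are distinct, and they lie in a compact disc inside $\Sigma_\delta$. Hence $\alpha$ is constant, which is absurd. \done

\begin{theorem}
The range of a chain is $\cA$ if and only if some link $\cP$ lies to the left of some link $\cP^{-1}$, and some link $\cQ$ lies to the left of some link $\cQ^{-1}$. These are exactly the statistically stable chains that use all four links.
\end{theorem}
\pf Necessity is Proposition 4. For sufficiency, all links other than these four can be set to the identity, which leaves six orders. Lemma 4 and Theorem 2 give
$$ \cA=\cP\cP^{-1}\cQ\cQ^{-1}=\cQ\cQ^{-1}\cP\cP^{-1}. $$
By Proposition 3, every $w\in\cA$ equals $f_1\circ f^{-1}$ for two lens maps. By Lemma 5, $f_1$ lies in both $\cP\cQ$ and $\cQ\cP$, and $f^{-1}$ lies in both $\cQ^{-1}\cP^{-1}$ and $\cP^{-1}\cQ^{-1}$. This gives the other four orders. The semigroup generated by the four links is thus $\cA$, and Proposition 1 gives the last assertion. \done

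\section{Chains that are never statistically stable}

When $\ov h_N^{\,-1}$ is itself a pgf, which is the extreme reversible case of Valero and Ginebra (2025), a minprecursor is a maximum and merges with neighboring maxima. In general not even one minprecursor can be saved, as the next theorem shows. Its proof is in Appendix 2.

\begin{theorem}
For every $n\ge1$ there is a distortion in $(\cQ^{-1}\cP)^n$ that does not belong to $\cP(\cQ^{-1}\cP)^{n-1}$.
\end{theorem}

\noindent{\sl Proof of Theorem 1:} Single links are semigroups. The other chains in the table are stable by Theorems 2, 4 and 5 and Corollary 1, together with the symmetries in Proposition 1. A chain is at least as long as the number of links in its type. This proves minimality except for $\{\cP,\cQ\}$ and $\{\cP^{-1},\cQ^{-1}\}$, where Theorem 4 rules out length two.

The range of a chain of type $\{\cP,\cQ^{-1}\}$ lies in $\cP(\cQ^{-1}\cP)^{n-1}$ for some $n$, and by Theorem 6 it is not the semigroup generated by its links. The type $\{\cQ,\cP^{-1}\}$ follows by conjugation. \done

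\section{Final comments}

The stable extensions of Valero and Ginebra (2025, 2026) are stable because their pgfs commute, and they add a single parameter. The stable chains found here are stable because a few steps already exhaust a class of distortions defined by analyticity and by behavior at the endpoints. For applications, this means that models built from these chains get their testable content essentially from what is assumed about the stopping variables.

Outside Corollary 2, our constructions give no bounds on the moments of the stopping variables, and the geometric mixtures are given only through conformal maps. It would be useful to know how the expected number of observations grows when a chain is shortened. We also leave open the list of all stable chains with exactly three different links, for which only shortest ones were given, and an intrinsic description of the semigroup generated by maxima and minprecursors.

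\section*{Appendix 1: Proof of Theorem 3}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

When $v'$ is tame, the theorem follows from a coefficient estimate (Lemma 6). The derivative of an element of $\cQ$ need not be tame, but it is completely monotone. Lemmas 7 to 9 show that derivatives of elements of $\cM$ are sums of products of these two kinds of functions.

Let $\cC$ be the set of functions $P(s)=\sum_{n\ge0}c_n(1-s)^n$ with all $c_n\ge0$ and with $P(s)\le Cs^{-C}$ on $(0,1]$ for some $C$. It contains $s^{-c}$ for $c\ge0$ and $1-s^\epsilon$ for $0<\epsilon\le1$. It is closed under sums, products and the substitution $s\mapsto s^\epsilon$. On $\Sigma_{1/2}$ one has $|1-s|\le1-|s|/2$, and so $|P(s)|\le P(|s|/2)$. Together with Cauchy's estimate, this shows that $P$ and $P'$ are $O(|s|^{-C})$ for some $C$.

Let $\cC^*$ be the set of functions $B$ on $(0,1]$ such that $B(s^\epsilon)$ is in $\cC$ for some $\epsilon>0$, and hence for all smaller ones. This set is closed under products. Its elements are non-negative and analytic on $(0,1]$, and as germs they are $O(|s|^{-C})$ for some $C$.

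A function is called \emph{globally tame} if it is positive and analytic on $(0,1]$ and its germ is tame.

\begin{lemma}
If $T$ is globally tame, then $s^{\epsilon-1}T(s^\epsilon)$ is in $\cC$ for all small $\epsilon>0$.
\end{lemma}
\pf By tameness and compactness, there are $\delta$ and $C$ such that $\Lambda(s)=sT'(s)/T(s)$ is holomorphic with $|\Lambda|\le C$ on $\{0<|s|<1+\delta,\ |\arg s|<\delta\}$. Let $4^\epsilon<1+\delta$ and $\pi\epsilon<\delta$. Then
$$ G(t)=\frac{d}{dt}\log T((1-t)^\epsilon)=-\frac{\epsilon\,\Lambda((1-t)^\epsilon)}{1-t} $$
is holomorphic on $\{|t|<3\}\setminus[1,3)$, extends continuously to each side of $(1,3)$, and satisfies $|G(t)|\le C\epsilon/|1-t|$.

We bound its $n$-th Taylor coefficient with a contour as in Flajolet and Odlyzko (1990). Let $r=1/(n+2)$, and use the circle $|t|=2$, the circle $|t-1|=r$, and the two sides of $[1+r,2]$. These three parts contribute at most
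$$ C\epsilon\,2^{-n},\qquad C\epsilon\,(1-r)^{-n-1}\le eC\epsilon,\qquad \frac{C\epsilon\,(n+2)}{\pi}\int_1^2x^{-n-1}dx\le C\epsilon. $$
Every coefficient of $G$ is thus at most $5C\epsilon$ in absolute value.

If $10C\epsilon\le1$, then $G(t)+\frac{1}{2(1-t)}$ has non-negative coefficients. Integrating and exponentiating, so does $(1-t)^{-1/2}T((1-t)^\epsilon)$. With the growth bound of Lemma 3, $s^{-1/2}T(s^\epsilon)$ is in $\cC$. It remains to multiply by $s^{\epsilon-1/2}$, which is in $\cC$ when $\epsilon\le1/2$. \done

\begin{lemma}
For every tame germ $T$ and every $J>0$ there is a globally tame $\tilde T$ with $\tilde T-T=O(|s|^J)$.
\end{lemma}
\pf The function $L=\log T$ is holomorphic on some $\Sigma_{2\delta}$, and it is $O(|\log|s||)$. Cauchy's formula on $\partial\Sigma_\delta$ is therefore valid. It gives $L=L_1+L_2$ on $\Sigma_\delta$, where $L_1$ is the integral over the two radii and $L_2$ is the integral over the arc. The function $L_1$ is holomorphic on the unbounded sector $|\arg s|<\delta$, and $L_2$ is holomorphic on the disc $|s|<\delta$. By symmetry both are real on the positive axis.

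Let $p$ be the Taylor polynomial of $L_2$ of degree $d$, and put $\tilde T=\exp(L_1+p)$. Then $\tilde T/T=\exp(p-L_2)$ is holomorphic at $0$ and equals $1+O(|s|^{d+1})$. Since $T=O(|s|^{-C})$, it suffices to take $d$ large. \done

Let $\cK$ be the set of germs of the form
\begin{equation}\label{K}
q=T_0+\sum_{j=1}^rT_jB_j,\qquad r\ge0,\quad T_0,\ldots,T_r\mbox{ tame},\quad B_j\in\cC^*.
\end{equation}
It contains the tame germs and is closed under products. Let $\cK^*$ be the set of functions on $(0,1]$ of the form (\ref{K}) with all the $T_j$ globally tame. By Lemma 6,
\begin{equation}\label{Kstar}
q\in\cK^*\quad\Longrightarrow\quad s^{\epsilon-1}q(s^\epsilon)\in\cC\ \mbox{ for all small }\epsilon>0.
\end{equation}

\begin{lemma}
Let $q\in\cK$.
\begin{enumerate}
\item If $q$ is integrable at $0$, then for every $J>0$ there is a $\tilde q\in\cK^*$ with $\tilde q-q=O(|s|^J)$ and $\int_0^1\tilde q\le1$.
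\item If $q$ is the germ of a function that is positive and analytic on $(0,1]$, that function is in $\cK^*$.
\end{enumerate}
\end{lemma}
\pf Write $q$ as in (\ref{K}), put $B_0=1$, and fix $J$. All the $T_j$ and $B_j$ grow at most like a power of $1/|s|$. By Lemma 7 there are therefore globally tame $\tilde T_j$ and a positive integer $d$ such that, for each fixed $\lambda\ge0$,
$$ q_{j,\lambda}:=e^{-\lambda s^d}\,\tilde T_jB_j=T_jB_j+O(|s|^J),\qquad j=0,\ldots,r. $$
The factors $e^{-\lambda s^d}\tilde T_j$ are globally tame. As $\lambda\to\infty$, each $q_{j,\lambda}$ decreases to $0$, uniformly on compact subsets of $(0,1]$.

For 1, take $\tilde q=\sum_{j\ge0}q_{j,\lambda}$. It is integrable when $\lambda=0$, and by dominated convergence its integral is at most $1$ when $\lambda$ is large.

For 2, choose $J$ such that $|s|^J/T_0(s)=o(1)$, and put $R_\lambda=q-\sum_{j\ge1}q_{j,\lambda}$. This function is analytic on $(0,1]$. Its germ is $T_0(1+o(1))$, which is tame by Lemma 3. In particular $R_0>0$ on some $(0,\delta]$, and there $R_\lambda\ge R_0$ for all $\lambda$. On $[\delta,1]$, $R_\lambda$ tends uniformly to $q>0$. Hence $R_\lambda$ is globally tame for large $\lambda$, and $q=R_\lambda+\sum_{j\ge1}q_{j,\lambda}\in\cK^*$. \done

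\begin{lemma}
If $u\in\cM$, then $u'\in\cK$.
\end{lemma}
\pf This holds for the identity. Assume that it holds for some $u\in\cM$, which is tame by Lemma 3, and let $g$ be a generator of $\cM$. Since $(g\circ u)'=(g'\circ u)\,u'$, it is enough to show that $g'\circ u\in\cK$. If $g\in\cR$, then $g'\circ u$ is tame.

Let now $g=\ov h$ with $h\in\cP$. Factoring out the first non-zero term of $h'$,
$$ g'(s)=h'(1-s)=(1-s)^j\,(c+P(s)),\qquad c>0,\quad P\in\cC. $$
The germ $(1-u)^j$ is tame, so it remains to show that $c+P\circ u\in\cK$.

Apply the first part of Lemma 8 to $q=u'$, and let $\tilde u(s)=\int_0^s\tilde q$. Then $0<\tilde u\le1$ on $(0,1]$ and $\tilde u-u=O(|s|^{J+1})$. For large $J$ this gives $\tilde u=u(1+o(1))$. For $s$ in a small sector, the segment from $u(s)$ to $\tilde u(s)$ then lies in a sector where $P'$ obeys its growth bound. On that segment $P'=O(|s|^{-C})$, with an exponent $C$ that depends only on $P$ and $u$. Taking $J\ge C$ as well, one gets
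$$ P\circ u-P\circ\tilde u=o(1). $$

By (\ref{Kstar}), for small $\epsilon$ the function
$$ 1-\tilde u(s^\epsilon)=1-\tilde u(1)+\epsilon\int_s^1x^{\epsilon-1}\tilde q(x^\epsilon)\,dx $$
is a power series in $1-s$ with non-negative coefficients, and on $(0,1]$ it takes values in $[0,1)$. Substituting it in the series for $P$ shows that $P(\tilde u(s^\epsilon))$ also has non-negative coefficients. It grows at most like a power of $1/s$, because $1/\tilde u$ does. Hence $P\circ\tilde u\in\cC^*$, and
$$ c+P\circ u=(c+o(1))+P\circ\tilde u $$
is of the form (\ref{K}), since its first summand is tame by Lemma 3. \done

\noindent{\sl Proof of Theorem 3:} Since $v$ is analytic at $1$, one can write $v'(s)=(1-s)^jq(s)$ with $q$ positive and analytic on $(0,1]$. By Lemma 9 the germ of $q$ is in $\cK$, and by Lemma 8, $q\in\cK^*$. By (\ref{Kstar}), for all small $\epsilon$,
$$ \frac{d}{ds}\,v(s^\epsilon)=\epsilon\,(1-s^\epsilon)^j\,s^{\epsilon-1}q(s^\epsilon)\in\cC. $$
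The distortion $1-v((1-t)^\epsilon)$ is therefore a power series in $t$ with non-negative coefficients, and so it is a pgf. Take $\epsilon=1/m$. \done

\section*{Appendix 2: Proof of Theorem 6}

Fix $n$. For an odd prime $M$ let
$$ k(t)=\frac{t+3t^M}{4}, $$
and let $k_i$ be its $i$-th iterate, with $k_0$ the identity. We will insert a minprecursor close to the identity after each of the $n$ factors of $k_n$. Lemma 10 will force any shorter factorization to leave one of these $n$ positions empty. Lemma 11 provides, for each position, a path in $\DD$ along which only that position can create a singularity.

\begin{lemma}
Let $k_n=a_0\circ b_1^{-1}\circ a_1\circ\cdots\circ b_r^{-1}\circ a_r$, with $a_l\in\cP$ and $b_l\in\cQ$. Then every $b_l$ is the identity, and every $a_l\circ\cdots\circ a_r$ is one of $k_0,\ldots,k_n$.
\end{lemma}
\pf All the factors are convex and lie below the identity. For a factor $f$, let $\phi_f$ be the composition of the factors to its right. Both $f$ and $\phi_f$ are convex and at least $k_n(t)\ge4^{-n}t$, so their derivatives are at least $4^{-n}$. On $(0,1)$,
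$$ \frac{k_n''}{k_n'}=\sum_f\frac{f''(\phi_f)}{f'(\phi_f)}\,\phi_f'. $$
The terms are non-negative and $k_n''(0)=0$, so $f''/f'$ tends to $0$ at $0$ for every factor. If $f=\ov h^{\,-1}$ with $h\in\cP$, then $f''/f'=h''(1-f)\,(f')^2$. Hence $h''(1-)=0$, and $h$ is the identity.

It follows that $k_n=\alpha\circ\beta$, where $\beta=a_l\circ\cdots\circ a_r$ and $\alpha$ are pgfs. Non-negative coefficients cannot cancel, so both are polynomials, and $\deg\beta=M^i$ for some $i\le n$. The rest is a classical argument from the theory of polynomial decomposition begun by Ritt (1922). With $d=M^{n-i}$, one has $k_n(t)^{1/d}=c\beta(t)+c'+o(1)$ as $t\to+\infty$, for constants $c>0$ and $c'$. The same holds with $k_i$ in place of $\beta$, with other constants. Hence $\beta$ is an affine function of $k_i$. Both fix $0$ and $1$, and so $\beta=k_i$. \done

\begin{lemma}
If $M$ is large enough, then for each $j\in\{1,\ldots,n\}$ there is a path $\gamma_j$ in $\DD$, from a point of $(0,1)$ to a point $t_j$, such that:
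\begin{enumerate}
\item $k_i(\gamma_j)\subset\Delta$ for all $i\in\{0,\ldots,n\}$ with $i\ne j$, and
\item $z_j=k_j(t_j)$ satisfies $|1-z_j|>1$ and $k_{n-j}'(z_j)\ne0$.
\end{enumerate}
\end{lemma}
\pf Let $\mu=k'(1)=(1+3M)/4$. For $0\le\theta\le\arccos(1/8)$ put
$$ \zeta(\theta)=-\log\frac{2e^{\mathrm{i}\theta}-1}{3},\qquad \gamma_j(\theta)=\exp\left(-\frac{\zeta(\theta)}{M\mu^{j-1}}\right). $$
Since $\re\zeta>0$ and $\zeta(0)=\log3$, this path lies in $\DD$ and starts on $(0,1)$. The limits below are uniform, as $M\to\infty$.

On $\DD$ one has $|1-k(t)-\mu(1-t)|\le M^2|1-t|^2$. Induction on $i$ gives
$$ 1-k_i(\gamma_j)=\frac{\zeta\,(1+o(1))}{M\mu^{j-1-i}},\qquad 0\le i\le j-1, $$
which proves 1 for $i<j$. It also gives $k_j(\gamma_j(\theta))\to(1+3e^{-\zeta(\theta)})/4=e^{\mathrm{i}\theta}/2$.

Note that $\Delta=\{\re(1/z)>1/2\}$. The limiting arc lies in the open set
$$ E=\{z:\ 0<|z|<2/3,\ \re(1/z)>1/5\}, $$
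and it ends at a point with $\re(1/z)=1/4$. So for large $M$ one has $k_j(\gamma_j)\subset E$ and $|1-z_j|>1$. On $E$ one has $|k(z)|\le|z|$, $1/k(z)=4/z+o(1)$ and $k'(z)=1/4+o(1)$. Hence, for large $M$, $k(E)\subset E\cap\Delta$ and $k'\ne0$ on $E$. This proves 1 for $i>j$, and the rest of 2. \done

We will use the following consequence of Rouch\'e's theorem. Let holomorphic functions $f_\epsilon$ tend to the identity locally uniformly on an open set. On any relatively compact open subset, and for small $\epsilon$, the equation $f_\epsilon(y)=z$ has a unique solution $y$ near $z$. This solution is holomorphic in $z$ and tends uniformly to $z$. If the $f_\epsilon$ are also distortions that tend to the identity, it agrees on $(0,1)$ with the real inverse.

\noindent{\sl Proof of Theorem 6:} Fix an odd prime $M$ for which Lemma 11 holds.

\noindent\emph{Step 1: The distortion.} Let $\omega_j=1-z_j$, so that $|\omega_j|>1$, and define the pgf
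$$ \ell_j(t)=c_j\sum_{m\ge1}\left(|\omega_j|^{-m}+\re\omega_j^{-m}\right)t^m, $$
where $c_j$ is a normalizing constant. It is a rational function with a pole at $\omega_j$. Hence $R_j(z)=\ov\ell_j(z)-z$ is rational, has a pole at $z_j$, and has none in $\Delta$.

For $0<\epsilon<1$, the function $z+\epsilon R_j(z)$ is the conjugate of the pgf $(1-\epsilon)t+\epsilon\ell_j(t)$. Let $g_{j,\epsilon}\in\cQ^{-1}$ be its inverse, and put
$$ w_\epsilon=g_{n,\epsilon}\circ k\circ\cdots\circ g_{1,\epsilon}\circ k\ \in\ (\cQ^{-1}\cP)^n. $$
As $\epsilon\to0$, $w_\epsilon\to k_n$ uniformly on $[0,1]$.

Let $\Pi$ be the finite set of $t$ such that $k_i(t)$ is a pole of $R_i$ for some $i$. Away from the poles of $R_i$ one has $g_{i,\epsilon}(z)=z-\epsilon R_i(z)+O(\epsilon^2)$. Thus, on each relatively compact open subset of $\mathbb{C}\setminus\Pi$ and for small $\epsilon$, the formula for $w_\epsilon$ defines a holomorphic function, and uniformly there
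\begin{equation}\label{exp}
w_\epsilon=k_n-\epsilon V+O(\epsilon^2),\qquad V=\sum_{i=1}^nk_{n-i}'(k_i)\,R_i(k_i).
\end{equation}

\noindent\emph{Step 2: The limit of shorter factorizations.} Suppose that along a sequence $\epsilon\to0$,
\begin{equation}\label{short}
w_\epsilon=a_{0,\epsilon}\circ b_{1,\epsilon}^{-1}\circ a_{1,\epsilon}\circ\cdots\circ b_{n-1,\epsilon}^{-1}\circ a_{n-1,\epsilon},\qquad a_{l,\epsilon}\in\cP,\quad b_{l,\epsilon}\in\cQ.
\end{equation}
All the factors lie below the identity, so each of them is at least $w_\epsilon$. The pgfs $a_{l,\epsilon}$ and $\ov b_{l,\epsilon}$ are therefore bounded below by $w_\epsilon$ and by $\ov w_\epsilon^{\,-1}$ respectively, and these bounds converge to distortions. Since $\Pr(N\ge m)\le(1-h_N(t))/(1-t^m)$ for $0<t<1$, the corresponding laws are tight.

Along a subsequence, all these pgfs converge to pgfs, uniformly on the closure of $\DD$. The limit of (\ref{short}) is a factorization of $k_n$. By Lemma 10, for $l=1,\ldots,n-1$, the functions $b_{l,\epsilon}$ tend to the identity uniformly on $\Delta$, and $a_{l,\epsilon}\circ\cdots\circ a_{n-1,\epsilon}$ tends to some $k_{i_l}$. Choose $j\in\{1,\ldots,n\}$ different from all the $i_l$.

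\noindent\emph{Step 3: The contradiction.} By Lemma 11, $\gamma_j$ has a connected open neighborhood $U$ whose closure lies in $\DD$ and is mapped into $\Delta\cap\DD$ by every $k_i$ with $i\ne j$, $0\le i\le n$.

Read (\ref{short}) from right to left for $t\in U$. The argument of $b_{l,\epsilon}^{-1}$ tends uniformly to $k_{i_l}(t)$, and so it stays in a compact subset of $\Delta\cap\DD$. There $b_{l,\epsilon}^{-1}$ is holomorphic and close to the identity. Hence, for small $\epsilon$ in the subsequence, $w_\epsilon$ continues from a real interval around $\gamma_j(0)$ to a function $W_\epsilon$ holomorphic on all of $U$.

Take a closed disc in $U$, centered at $t_j$, that contains no other point of $\Pi$. The set $U\setminus\Pi$ is connected, so it has a connected, relatively compact open subset that contains $\gamma_j(0)$ and the boundary circle of that disc. On this subset $W_\epsilon$ agrees with the function in (\ref{exp}), by the identity theorem.

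On the circle, $V$ is therefore the uniform limit of the functions $(k_n-W_\epsilon)/\epsilon$, which are holomorphic on the disc. It follows that $\oint V(t)(t-t_j)^m\,dt=0$ for all $m\ge0$, and so $V$ has no pole at $t_j$.

But the terms of $V$ with $i\ne j$ are holomorphic on $U$, while the $j$-th term has a pole at $t_j$, because $R_j$ has a pole at $z_j$ and $k'_{n-j}(z_j)\ne0$. This contradiction shows that $w_\epsilon\notin\cP(\cQ^{-1}\cP)^{n-1}$ for all small $\epsilon>0$. \done

\section*{Bibliography}

\begin{description}

\item[] Batty, C., Gomilko, A., Tomilov, Y. (2017). Resolvent representations for functions of sectorial operators. \emph{Advances in Mathematics}, 308, 896-940. arXiv:1602.00494.

\item[] Bertoin, J., Roynette, B., Yor, M. (2004). Some connections between (sub)critical branching mechanisms and Bernstein functions. arXiv:math/0412322.

\item[] Bunge, J. (1996). Composition semigroups and random stability. \emph{Annals of Probability}, 24, 1476-1489.

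\item[] Flajolet, P., Odlyzko, A. (1990). Singularity analysis of generating functions. \emph{SIAM Journal on Discrete Mathematics}, 3, 216-240.

\item[] Grauert, H. (1958). On Levi's problem and the imbedding of real-analytic manifolds. \emph{Annals of Mathematics}, 68, 460-472.

\item[] Kozubowski, T.J., Podg\'orski, K. (2018). Certain bivariate distributions and random processes connected with maxima and minima. \emph{Extremes}, 21, 315-342.

\item[] Lawler, G., Schramm, O., Werner, W. (2003). Conformal restriction: the chordal case. \emph{Journal of the American Mathematical Society}, 16, 917-955.

\item[] Liu, J.-G., Pego, R.L. (2014). On generating functions of Hausdorff moment sequences. arXiv:1401.8052.

\item[] Marshall, A.W., Olkin, I. (1997). A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. \emph{Biometrika}, 84, 641-652.

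\item[] Ritt, J.F. (1922). Prime and composite polynomials. \emph{Transactions of the American Mathematical Society}, 23, 51-66.

\item[] Sarantsev, A. (2026). Random stability of random variables. arXiv:2603.28093.

\item[] Schilling, R.L., Song, R., Vondra\v{c}ek, Z. (2012). \emph{Bernstein Functions: Theory and Applications}, 2nd ed. Berlin, De Gruyter.

\item[] Valero, J., Ginebra, J. (2025). On statistical model extensions based on randomly stopped extremes. \emph{SORT}, 49, 43-72. arXiv:2412.15997.

\item[] Valero, J., Ginebra, J. (2026). Stopping models closed under pgf composition, and the stability of randomly stopped model extensions. arXiv:2609.30106.

\end{description}

\end{document}
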